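# The cost of timescale diversity for signal transmission in linearized brain models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical regions follow a sensory input on many timescales, and the input has to reach the slow regions without fading. Simulations by Qi et al. suggest that criticality serves both needs. We ask how far the two can be improved together by choosing the connectome, in stable linearized models stimulated at one site. A hierarchy has $K$ levels if the autocorrelations of $K$ regions fall from a threshold $p$ to a lower threshold $q$ in separated time intervals. For excitatory networks in which no region's total input weight exceeds its leak, we prove that the energy of the slowest level decays exponentially in $K$. This holds for any size, directionality, delays and distance from criticality. For widely separated levels the optimal factor per level is exactly $q/p$, and connectomes with perfectly flat eigenmodes approach it. We then consider identical oscillatory circuits on undirected connectomes, just below a nondegenerate Hopf point. If the eigenmodes have nonzero frequency dispersion, we construct large connectomes with any number of levels, each receiving nearly the energy of the stimulated region. Flat eigenmodes cannot do this: they limit the mean normalized energy of the levels to $O(1/K)$.

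## 1 Introduction

Neural activity decorrelates quickly in sensory cortex and slowly in association cortex [1]. Such a hierarchy is useful for processing a stimulus only if the stimulus arrives at its slow end with appreciable strength.

Modeling studies have explained the hierarchy by spatially localized eigenmodes [2,3]. Qi et al. [4] studied it together with signal transmission in a mean field model of the human brain. Both the transmitted energy and the spread of timescales peak near an oscillatory instability, although the eigenmodes of their model are not localized. A diffusive linear model, used as a control, needs very strong coupling to produce diverse timescales. Li, Li and Wang [5] likewise found a near-critical state to be best for both functions in a model of the marmoset cortex.

These studies tune parameters on a measured connectome, and leave open what the best connectome could achieve. The closest general theory we know is that of Bao et al. [6], who express gains and moment-based response times as sums over walks. They show that the area under a region's autocovariance is proportional to its squared static response. This area can be dominated by a low, long tail, so it does not determine the threshold-crossing times measured in [4].

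In this study, we bound the attenuation needed for a given number of timescales, uniformly over connectomes. We find the sharp exponential rate for a class of excitatory networks that contains the control model of [4]. We then show that linearized excitatory–inhibitory circuits near a Hopf point can avoid this cost, and that they need some localization to do so. The construction uses resonant amplification along a chain, which Fanelli et al. described for directed networks [7,8]. Here we realize such chains in an undirected connectome and tune them to different timescales at equal energy.

## 2 Results

### 2.1 Response energy and the levels of a hierarchy

The stimulus is applied to region 1. We also allow it to be applied equally to region 1 and its image under a mirror symmetry of the network, as for V1 in the two hemispheres. Let $h_j(t)$ be the impulse response of region $j$, and let
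$$E_j=\int_0^\infty h_j(t)^2\,dt .$$
This is the short-pulse limit of the response energy in [4]. It is also the variance under white noise input. We consider only regions with $E_j>0$.

Let $\rho_j(t)$ be the autocorrelation function (ACF) under white noise input, with $\rho_j(0)=1$. Following [4], we use the ACF of the activity in non-oscillatory models and the ACF of its envelope in oscillatory models.

A half-life is unstable when an ACF has a plateau near $1/2$, so we fix two thresholds $0<q<p<1$. Let $t_j^-$ be the first positive time at which $\rho_j=p$, and $t_j^+$ the last time at which $\rho_j=q$.

**Definition.** For $K\ge2$, regions $j_1,\dots,j_K$ form a *hierarchy with separation* $\Lambda>1$ if
$$t^-_{j_{k+1}}\ge\Lambda\, t^+_{j_k},\qquad k=1,\dots,K-1 .$$

Successive autocorrelation windows then differ by a factor of at least $\Lambda$, whichever threshold in $[q,p]$ is used to measure them.

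### 2.2 Exponential attenuation in excitatory networks

We call a system
$$\tau_i\dot x_i=-x_i+\sum_jW_{ij}*x_j+\delta_{i1}I(t) \tag{1}$$
an *excitatory network* if $\tau_i>0$, each $W_{ij}$ is a finite nonnegative measure on $[0,\infty)$, and the matrix of total masses $|W_{ij}|$ has spectral radius below 1. This allows directed connections, unequal time constants and distributed delays. Bilateral stimulation reduces to (1) by merging each region with its mirror image.

The *static gain* $G_j=\int h_j/\int h_1$ compares the steady responses of regions $j$ and 1 to a constant input.

**Theorem 1.** *In every excitatory network the following hold.*

*(a) The stimulated region is the fastest: $\rho_j(t)\ge\rho_1(t)$ for all $j$ and $t$.*

*(b) Every hierarchy with $K$ levels and separation $\Lambda$ satisfies*
$$\frac{E_{j_K}}{E_1}\le G_{j_K}^2\left(\frac{q+(\Lambda-1)^{-1}}{p}\right)^{K-1}. \tag{2}$$

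*(c) If $\sum_j|W_{ij}|\le1$ for every $i$, then $G_j\le1$ for every $j$.*

For example, with $p=3/4$, $q=1/4$ and $\Lambda=9$, each level halves the bound. Exponential decay follows for every $\Lambda>1$, because keeping every $m$-th level gives separation $\Lambda^m$.

The condition in (c) holds for the control model of [4],
$$\dot x=-x-Lx+\mathbf e_1I(t), \tag{3}$$
where $L$ is a weighted graph Laplacian. To see this, divide row $i$ by $1+L_{ii}$. The condition also holds for $\dot x=-x+\gamma Px+\mathbf e_1I$ with $P$ row-stochastic, for all $0\le\gamma<1$. The bound therefore persists arbitrarily close to the critical point $\gamma=1$.

### 2.3 Optimal hierarchies with flat eigenmodes

The base in (2) tends to $q/p$ as the separation grows. This value is optimal, even for (3) on a graph in which all regions are equivalent.

**Theorem 2.** *For every $K\ge2$, $\Lambda>1$ and $\delta>0$, there is a connected, undirected, vertex-transitive weighted graph, on some number $n$ of regions, for which model (3) has these properties.*

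*(a) All eigenvalues are simple, and all entries of the normalized eigenmodes are $\pm n^{-1/2}$.*

*(b) There is a hierarchy with $K$ levels, separation $\Lambda$ and $j_1=1$, and*
$$\frac{E_{j_K}}{E_1}\ge\Big(\frac qp\Big)^{K-1}-\delta,\qquad \min_j\frac{E_j}{E_1}\ge p\Big(\frac qp\Big)^{K-1}-\delta .$$

Thus a stimulus-driven hierarchy needs no localization. These energy bounds do not depend on $\Lambda$, so the range of timescales can grow without limit at a fixed attenuation. The cost is set by the number of levels.

### 2.4 An energy budget near oscillatory criticality

We next consider identical local circuits with any number of variables:
$$\dot{\mathbf m}_u=A\mathbf m_u+B\sum_vP_{uv}\mathbf m_v+\mathbf 1_S(u)\,\mathbf b\,I(t). \tag{4}$$
The measured activity is $\mathbf c^{\mathsf T}\mathbf m_u$, and $S$ is the stimulated region or pair. The matrix $P$ is the row normalization of a connected, symmetric, nonnegative connectome. The real coefficients $A,B,\mathbf b$ depend smoothly on the coupling strength $\gamma$. The mean field model of [4], linearized at a uniform fixed point, has this form when all regions have the same in-degree and external input.

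We assume a nondegenerate Hopf point at $\gamma=\gamma_c$, in the following sense.

- **(H1)** All eigenvalues of $A+zB$, for $-1\le z\le1$, have negative real part, except for a simple pair $\pm i\omega_0$ at $z=1$, with $\omega_0>0$.
- **(H2)** The eigenvalue $\lambda(\gamma,z)$ that continues $i\omega_0$ satisfies $\operatorname{Re}\partial_\gamma\lambda>0$ and $\operatorname{Re}\partial_z\lambda>0$ at $(\gamma_c,1)$.
- **(H3)** Both $\mathbf c^{\mathsf T}\mathbf b$ and the residue $Z$ of $\mathbf c^{\mathsf T}(s-A-B)^{-1}\mathbf b$ at $s=i\omega_0$ are nonzero.

By (H1), (H2) and compactness, (4) is stable on every connectome for $\gamma$ in a fixed interval just below $\gamma_c$.

To measure localization, write $\mathbf 1_S=\sum_\ell\phi_\ell$, where $(I-P)\phi_\ell=\ell\phi_\ell$ and $\ell\in[0,2]$ runs over the distinct eigenvalues. The matrix $P$ is self-adjoint for the degree-weighted inner product, and $\phi_\ell$ is constant on $S$. Hence $\phi_\ell(1)\ge0$. Define
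$$\kappa=\max_{j,\;x\ge0}\ \frac{\sum_{\ell\le x}|\phi_\ell(j)|}{\sum_{\ell\le x}\phi_\ell(1)} .$$
This index measures how much more weight the slow modes can have in another region than at the stimulation site. It equals 1 when every eigenmode has constant modulus.

**Theorem 3.** *Assume (H1)–(H3). There are $\gamma_0<\gamma_c$ and $C$, depending only on the local circuit and on $p,q,\Lambda$, such that for every connectome in (4) and every $\gamma\in(\gamma_0,\gamma_c)$, every hierarchy with separation $\Lambda$ satisfies*
$$\sum_{k=1}^KE_{j_k}\le C\kappa^2E_1 .$$

With flat eigenmodes, the levels share a fixed energy budget however close the system is to criticality.

### 2.5 Hierarchies without attenuation from frequency dispersion

Write
$$\partial_z\lambda(\gamma_c,1)=\beta\zeta,\qquad \zeta=1+i\alpha,\qquad\beta>0 .$$
We call $\alpha$ the *dispersion*. It is nonzero when eigenmodes with different damping also differ in frequency, to first order.

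**Theorem 4.** *Assume (H1)–(H3) and $\alpha\ne0$. For every $K\ge2$, $\Lambda>1$ and $\delta>0$, there are a coupling $\gamma<\gamma_c$ and an undirected connectome with equal weighted degrees and a stimulated mirror pair, such that (4) is stable and has a hierarchy with $K$ levels, separation $\Lambda$ and $j_1=1$. Its energies satisfy*
$$\left|\frac{E_{j_k}}{E_1}-1\right|\le\delta\ \text{ for every level},\qquad q\le\frac{E_u}{E_1}\le1+\delta\ \text{ for every region}.$$
*If unequal degrees are allowed, each of $j_2,\dots,j_K$ can also share its response with a fraction at least $(1-\delta)/(K-1)$ of all regions.*

Neither energy bound deteriorates with $K$ or $\Lambda$. The critical eigenmode is spatially uniform, although Theorem 3 shows that $\kappa$ must grow at least like $\sqrt K$.

Dispersion is automatic for a two-population circuit coupled through its excitatory population. Take $\mathbf b=\mathbf c=(1,0)^{\mathsf T}$ and
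$$\tau A=\begin{pmatrix}w_{EE}-1&-w_{EI}\\ w_{IE}&-y\end{pmatrix},\qquad \tau B=\begin{pmatrix}\gamma&0\\0&0\end{pmatrix},\qquad y=1+w_{II},$$
with nonnegative weights, $w_{EI}w_{IE}>y^2$ and $\gamma_c=1+y-w_{EE}>0$. Put $x=w_{EE}-1+\gamma z$. The eigenvalues solve
$$(\tau\lambda)^2-(x-y)\tau\lambda+w_{EI}w_{IE}-xy=0 .$$
They are stable for $x<y$ and imaginary at $x=y$, where
$$Z=\tau\,\partial_x\lambda=\tfrac12\Big(1-\frac{iy}{\tau\omega_0}\Big).$$
Thus (H1)–(H3) hold and $\alpha=-y/(\tau\omega_0)=-\cot\varphi$, where $\varphi$ is the phase lag of inhibition behind excitation. In this circuit, the phase difference of about $\pi/4$ reported in [4] corresponds to $|\alpha|\approx1$.

## 3 Discussions

Qi et al. attributed the advantage of their model over its diffusive control to the phase transition created by nonlinearity. Our results show that the type of transition matters. An excitatory network with bounded static gain pays exponentially for its levels, even next to a critical point. An oscillatory network with dispersion need not. In the amplitude equation (10) below, one relay can multiply the power in a frequency band by nearly $1+\alpha^2$. A chain of relays can therefore restore fast fluctuations that earlier averaging had suppressed. For $\alpha=0$ this equation is an excitatory network, and Theorem 1 applies to it.

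The results also address the discrepancy noted in [4] between extended eigenmodes and the localization mechanism of [2,3]. Under focal stimulation, flat modes can generate any number of timescales (Theorem 2). In (4) near the Hopf point, localization becomes necessary when all these timescales must receive a strong signal (Theorem 3). Theorem 1(a) also gives a simple test of excitatory models: moving the only stimulus to an association area must make that area the fastest.

Our analysis concerns linear responses around stable fixed points and does not cover the limit-cycle regime. We have not checked (H1)–(H3) or $\alpha\neq0$ for the four-variable circuit of [4], whose fitted regions are also not exactly identical. The constructions use very large networks or very unequal weights, so they establish limits of the model classes and do not describe the human connectome. We do not know whether the rate $1/K$ given by Theorem 3 is optimal.

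## 4 Methods

### 4.1 Autocorrelations and envelopes

Write $\check h(t)=h(-t)$ and $\hat h(\omega)=\int e^{-i\omega t}h(t)\,dt$. The ACF of the activity is $h_j*\check h_j/E_j$. By the Cauchy–Schwarz inequality, $L^2$ convergence of responses to a nonzero limit implies convergence of their energies and uniform convergence of their ACFs.

For envelopes we use a classical formula for stationary Gaussian signals [9]. The normalized autocovariance of the envelope is $\Psi(|\varrho_j(t)|)$, where
$$\varrho_j(t)=\frac1{\pi E_j}\int_0^\infty e^{i\omega t}|\hat h_j(\omega)|^2d\omega,\qquad \Psi(x)=\frac{{}_2F_1(-\frac12,-\frac12;1;x^2)-1}{4/\pi-1}. \tag{5}$$
The function $\Psi$ is a power series in $x^2$ with nonnegative coefficients, with $\Psi(0)=0$ and $\Psi(1)=1$. It is therefore an increasing homeomorphism of $[0,1]$, and $\Psi(x)\le x^2$.

### 4.2 A comparison principle and the proof of Theorem 1

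Let $e_i(t)=\tau_i^{-1}e^{-t/\tau_i}\mathbf 1_{t\ge0}$. Iterating
$$h_i=\delta_{i1}e_1+\sum_je_i*W_{ij}*h_j$$
writes $h_j$ as a sum over walks from 1 to $j$, convergent in $L^1$. Cutting each walk at its last visit to 1 gives
$$h_j=F_j*h_1,$$
where $F_j$ is a nonnegative measure of mass $G_j$ and $F_1=\delta_0$. Under the condition in (c), $G_j$ is the probability that the killed Markov chain with transition probabilities $|W_{uv}|$, started at $j$, reaches 1. This proves (c).

Put $R=\sum_jW_{1j}*F_j$. Then $h_1=e_1*(\delta_0+R*h_1)$, so $h_1$ is bounded. Integration gives $\int h_1=1+|R|\int h_1$, so $|R|<1$. Define
$$\mathcal Dg=\tau_1g'+g-R*g .$$
For a finite, even, nonnegative measure $\mu$, the function $g=\mu*\rho_1$ satisfies $g=e_1*(\mu*\check h_1/E_1+R*g)$. It is thus even, bounded and Lipschitz, and almost everywhere
$$\mathcal D(\mu*\rho_1)=\mu*\check h_1/E_1\ge0 . \tag{6}$$
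If $\mu$ is supported in $[-s,s]$, the right side vanishes on $(s,\infty)$. Also
$$\rho_j=\frac{E_1}{E_j}\,F_j*\check F_j*\rho_1, \tag{7}$$
so $\mathcal D\rho_j\ge0$.

Equation (6) is a continuous-time Yule–Walker equation. The next lemma is motivated by reading correlations as meeting probabilities of renewal processes, as in [10].

**Lemma.** *Let $w$ be even, bounded and Lipschitz, and let $s\ge0$. If $w\ge0$ on $[0,s]$ and $\mathcal Dw\ge0$ almost everywhere on $(s,\infty)$, then $w\ge0$.*

*Proof.* Suppose $\inf w=-m<0$. Then $\tau_1w'+w\ge-|R|m$ on $(s,\infty)$. Since $w(s)\ge0$, integration gives $w\ge-|R|m$ there. By evenness this bound holds everywhere, contradicting $|R|<1$. ∎

Taking $w=\rho_j-\rho_1$ and $s=0$ proves (a).

For (b), set $s_1=0$ and $p_1=1$. For $k\ge2$ set $s_k=t^-_{j_k}$ and $p_k=p$. Then $\rho_{j_k}\ge p_k$ on $[0,s_k]$, and
$$d_k:=s_{k+1}-s_k\ge(\Lambda-1)\,t^+_{j_k}.$$
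Let $\mu_1=\delta_0$, and let $\mu_{k+1}$ be the convolution of $\mu_k$ with the uniform law on $[-d_k,d_k]$. Thus $\mu_k$ is an even probability measure on $[-s_k,s_k]$. Put $g_k=\mu_k*\rho_1$ and $M_k=\sup g_k$, so that $M_1=1$.

By (6), the lemma applies to $w=M_k\rho_{j_k}/p_k-g_k$ with $s=s_k$. Hence
$$g_k(t)\le\frac q{p_k}M_k\qquad\text{for }|t|\ge t^+_{j_k}.$$
Each value of $g_{k+1}$ is an average of $g_k$ over an interval of length $2d_k$. At most a fraction $(\Lambda-1)^{-1}$ of that interval lies in $[-t^+_{j_k},t^+_{j_k}]$. Therefore
$$M_{k+1}\le\Big(\frac q{p_k}+\frac1{\Lambda-1}\Big)M_k,\qquad\text{and so}\qquad \frac{M_K}p\le\left(\frac{q+(\Lambda-1)^{-1}}p\right)^{K-1}.$$
Finally, (7) gives
$$p\le\int\rho_{j_K}\,d\mu_K=\frac{E_1}{E_{j_K}}\int g_K\,d(F_{j_K}*\check F_{j_K})\le\frac{E_1}{E_{j_K}}G_{j_K}^2M_K .$$
This proves (2). ∎

### 4.3 Products of complete graphs and the proof of Theorem 2

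The construction uses nested relaxation rates, as in ultrametric diffusion [11]. Choose $0<q'<q$ and $p<p'<1$, close to $q$ and $p$, and put $\sigma=q'/p'$. List the distinct values among
$$1,\sigma,\dots,\sigma^{K-1},\qquad p'\sigma,\dots,p'\sigma^{K-1}$$
as $1=\eta_0>\eta_1>\dots>\eta_m$, and set $\eta_{m+1}=0$. Let $N$ be a large power of 2. For $1\le l\le m+1$ and $t\ge0$, define
$$r_l=\frac{\eta_m\,N^{2(m+1-l)}}{\eta_{l-1}-\eta_l},\qquad u_l(t)=N^{m+1-l}e^{-r_lt}.$$
Then $r_{m+1}=1$ and $\|u_l\|_2^2=(\eta_{l-1}-\eta_l)/(2\eta_m)$.

The regions are the points $x\in\{0,\dots,N-1\}^m$, and the origin is stimulated. Two regions that differ only in coordinate $l$ are joined with weight $r_l/N$. The impulse response of (3) factorizes:
$$N^mh_x(t)=e^{-t}\prod_{l=1}^m\Big[1+(N\mathbf 1_{x_l=0}-1)e^{-r_lt}\Big].$$

Expand the product over subsets $J\subset\{1,\dots,m\}$. The empty set gives $u_{m+1}$. If $\min J=l$ and $x$ has $b$ zero coordinates in $J$, the term has $L^2$ norm $O(N^{b-(m+1-l)})$. This tends to zero unless $J=\{l,\dots,m\}$ and $x$ vanishes on $J$. In that case the term is $u_l+o(1)$ in $L^2$.

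Let $i(x)$ be the index of the last nonzero coordinate of $x$, with $i(0)=0$. We have shown that $N^mh_x=\sum_{l>i(x)}u_l+o(1)$ in $L^2$. For $l<l'$, the cross-correlation of $u_l$ and $u_{l'}$ is at most $\|u_l\|_1\|u_{l'}\|_\infty=O(1/N)$. Hence, uniformly in $x$ and $t$,
$$2\eta_mN^{2m}E_x\,\rho_x(t)=\sum_{l>i(x)}(\eta_{l-1}-\eta_l)e^{-r_l|t|}+o(1). \tag{8}$$
In particular, the energy of $x$ relative to the origin is $\eta_{i(x)}+o(1)$. Since $\eta_m=p'\sigma^{K-1}$, this gives the bound on the minimum energy.

Choose $j_k$ with $\eta_{i(j_k)}=\sigma^{k-1}$, which gives the bound on $E_{j_K}$. For $k<K$, take $l$ with $\eta_l=p'\sigma^k=q'\sigma^{k-1}$, and put $T=N/r_l$. Then $r_lT\to\infty$ and $r_{l+1}\Lambda T\to0$. By (8),
$$\rho_{j_k}\le q'+o(1)\ \text{ on }[T,\infty),\qquad \rho_{j_{k+1}}\ge p'-o(1)\ \text{ on }[0,\Lambda T].$$
This proves (b) for large $N$, with a margin in every inequality.

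Finally, identify the regions with the group $\mathbb Z_2^{m\log_2N}$. The weights have the form $w(x-y)$, so the characters $\chi$, which take the values $\pm1$, form an eigenbasis. Their eigenvalues $\sum_{y\ne0}w(y)(1-\chi(y))$ are distinct linear forms in $w$. A small generic positive perturbation of $w$ makes the spectrum simple and preserves (b). This proves (a). ∎

### 4.4 Spectral domination and the proof of Theorem 3

Constants $c,C>0$ below do not depend on the connectome or on $\gamma\in(\gamma_0,\gamma_c)$, where $\gamma_0$ is close to $\gamma_c$.

**A common bound for all spectra.** Write $\lambda(\gamma,1)=-\epsilon+i\omega_\gamma$, so that $\epsilon\asymp\gamma_c-\gamma$. For $\omega\ge0$ and $\ell\in[0,2]$, put
$$\nu=\omega-\omega_\gamma,\qquad D=\epsilon+i\nu+\beta\zeta\ell,\qquad d=\epsilon+|\nu|+\ell .$$
For either sign of $\nu$, the number $D$ lies in the cone generated by $1$, $\zeta$ and $i\operatorname{sgn}\nu$. This cone has opening less than $\pi$, so $|D|\asymp d$.

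We have $\hat h_j(\omega)=\sum_\ell\phi_\ell(j)H(\omega,\ell)$, where
$$H(\omega,\ell)=\mathbf c^{\mathsf T}\big(i\omega-A-(1-\ell)B\big)^{-1}\mathbf b=\frac ZD+O\Big(\frac1{1+|\nu|}\Big). \tag{9}$$
Indeed, for small $d$, separating the simple pole gives $H=(Z+O(d))/(D+O(d^2))+O(1)$. For $d$ bounded below, both $H$ and $1/D$ are $O(1/(1+|\nu|))$, by (H1), stability and compactness.

Define the decreasing function
$$U(x)=\Big(\sum_\ell\frac{\phi_\ell(1)}{\epsilon+x+\ell}\Big)^2,\qquad x\ge0 .$$
By (9), $|H|\le C/d$. Summation by parts and the definition of $\kappa$ give
$$|\hat h_j(\omega)|^2\le C\kappa^2U(|\nu|).$$

For $\nu\ge0$, the cone property gives $|\sum_\ell\phi_\ell(1)/D|\ge c\sqrt{U(\nu)}$. Since $\sum_\ell\phi_\ell(1)=1$, equation (9) and Plancherel's theorem yield $\int_0^\infty U\le C(E_1+1)$. Moreover, $h_1(t)=\mathbf c^{\mathsf T}\mathbf b+O(t)$ for small $t$, uniformly over connectomes. So $E_1\ge c$ by (H3), and
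$$\int_0^\infty U\le CE_1 .$$

**Each level is charged to a frequency band.** Fix a region $j$ and drop its index from $t^\pm$. Let $f(\nu)$ be the probability density $|\hat h_j(\omega)|^2\mathbf 1_{\omega>0}/(\pi E_j)$. Put $\tilde p=\Psi^{-1}(p)$ and $\tilde q=\Psi^{-1}(q)$. By (5), $|\int e^{i\nu t}f\,d\nu|$ is at least $\tilde p$ for $|t|\le t^-$ and at most $\tilde q$ for $|t|\ge t^+$.

Fix $\xi\in(0,1/2)$ with $(1+\xi)(\tilde q+\sqrt\xi)\le(\tilde p+\tilde q)/2$. Put
$$Y_j=\int_{\xi/t^+}^{1/t^-}U,\qquad X=\kappa^2Y_j/E_j .$$
We split $f$ into three parts.

1. With $T=t^+/\sqrt\xi$, averaging the Fourier transform of $f$ against $e^{-|t|/T}/(2T)$ gives $\int f/(1+\nu^2T^2)\le\tilde q+\sqrt\xi$. The mass on $|\nu|<\xi/t^+$ is therefore at most $(\tilde p+\tilde q)/2$.
2. The mass on $\xi/t^+\le|\nu|\le1/t^-$ is at most $CX$.
3. On $|\nu|>1/t^-$ we have $f\le C\kappa^2U(1/t^-)/E_j\le Ct^-X$. By Plancherel's theorem, the Fourier transform of this part has squared $L^2$ norm at most $Ct^-X$. Its modulus is thus at most $C\sqrt X$ at some $t\in[0,t^-]$.

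At that time, $\tilde p\le(\tilde p+\tilde q)/2+CX+C\sqrt X$. Hence $X\ge c$, which means $E_j\le C\kappa^2Y_j$.

If $\Lambda^m>1/\xi$, the bands $[\xi/t^+,1/t^-]$ of levels at least $m$ apart are disjoint. Therefore $\sum_kY_{j_k}\le m\int_0^\infty U\le CE_1$. ∎

### 4.5 Resonant chains and the proof of Theorem 4

We first build the hierarchy in the linear amplitude equation [12]
$$\dot a=-a-\zeta La,\qquad a(0)=\mathbf e_1,\qquad (La)_v=\sum_{v'}r_{vv'}(a_v-a_{v'}), \tag{10}$$
and then transfer it to (4). In (10), the envelope ACF of $v$ means $\Psi$ applied to the modulus of the normalized autocorrelation of $a_v$. Fix $\eta\in(q,\sqrt q)$, so that $\Psi(\eta)<q$.

**Step 1: chains with equal energy and arbitrarily short timescales.** A one-way relay with rate $r$ has transfer function and power gain
$$T_r(\omega)=\frac{\zeta r}{1+i\omega+\zeta r},\qquad g_r(\omega)=|T_r|^2=\frac{(1+\alpha^2)r^2}{(1+r)^2+(\omega+\alpha r)^2}.$$
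Pass the signal $e^{-t}$ through $l$ relays. Relative to the input energy, the output has spectrum and energy
$$f_{r,l}=g_r^{\,l}f_0,\qquad \mathcal E(r,l)=\int_{\mathbb R}f_{r,l},\qquad\text{where } f_0(\omega)=\frac1{\pi(1+\omega^2)} .$$

For $r=m^2$ and large $m$, we have $g_r\ge1+\alpha^2/2$ on $|\omega+\alpha r|\le1$. Since $\alpha\ne0$,
$$\mathcal E(m^2,m)\ge c\,m^{-4}(1+\alpha^2/2)^m\to\infty .$$
For fixed $m$, dominated convergence gives $\mathcal E(r,m)\to1$ as $r\to\infty$. So for every large $m$ there is $r_m\ge m^2$ with
$$\mathcal E(r_m,m)=1/\eta .$$

Now $g_r(0)=1+O(1/r)$ and $|\partial_\omega\log g_r|\le1/(1+r)$. Hence $g_{r_m}^{\,l}\to1$ as $m\to\infty$, uniformly for $l\le m$ and bounded $\omega$. This gives the lower bound below, and Jensen's inequality gives the upper bound:
$$1-o(1)\le\mathcal E(r_m,l)\le\eta^{-l/m}\le1/\eta,\qquad0\le l\le m. \tag{11}$$

For $f=f_{r_m,m}$, differentiation gives
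$$\|f'-f_0'\|_1\le\frac1{m\eta}+\int\frac{2|\omega|}{1+\omega^2}\,|f-f_0|\,d\omega .$$
The integral over $|\omega|\le\Omega$ tends to zero, and the rest is at most $2(1+1/\eta)/\Omega$. Thus $\|f'-f_0'\|_1\to0$. Integration by parts shows that the normalized autocorrelation at the end of the chain satisfies
$$\eta\int e^{i\omega t}f\,d\omega\to\eta e^{-t}\quad\text{uniformly on }[t_0,\infty),\text{ for each }t_0>0. \tag{12}$$

Choose chain lengths $m_K,m_{K-1},\dots,m_2$ in this order, each so large that the lower bound in (11) exceeds $q/\eta$. Once $m_{k+1}$ is fixed, the envelope ACF at the end of its chain exceeds $p$ on some interval $[0,b_{k+1}]$ with $b_{k+1}>0$. By (12), we can choose $m_k$ so that the envelope ACF at the end of chain $k$ has supremum below $q$ on $[b_{k+1}/\Lambda,\infty)$. The chain ends will be levels $2,\dots,K$.

**Step 2: a reversible tree.** Join a hub $0$ to the stimulated vertex $1$ and to the start of each chain. Let $N$ be a large integer, $M=\max_km_k$ and $V=N^M$. Give the vertices weights
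$$w_0=V,\qquad w_1=1,\qquad w_{(k,l)}=N^{M-l}\quad(1\le l\le m_k).$$
Vertex $(k,l)$ receives input from its predecessor at rate $r_{m_k}$, and the reverse rate is $r_{m_k}/N$. Vertex 1 receives input from the hub at rate $r_*=V^2\eta/(1-\eta)$, and the reverse rate is $r_*/V$. Thus $w_vr_{vv'}=w_{v'}r_{v'v}$, and $L$ is diagonalizable with nonnegative eigenvalues.

Put $s=1+i\omega$, so that $(s+\zeta L)\hat a=\mathbf e_1$. The block belonging to chain $k$ is an $O(1/N)$ perturbation of a triangular matrix with diagonal $s+\zeta r_{m_k}$. The inverse of that matrix is bounded uniformly in $\omega$. Hence, uniformly in $\omega$,
$$\hat a_{(k,l)}=\big(T_{r_{m_k}}^{\,l}+O(1/N)\big)\hat a_0 .$$
The equations at vertices 1 and 0 become
$$\hat a_1=\frac1{s+\zeta r_*}+T_{r_*}\hat a_0,\qquad \Big(s+\frac{sT_{r_*}}V+O(1/N)\Big)\hat a_0=\frac{T_{r_*}}V .$$
Here $|s|\ge1$, $|T_{r_*}|\le|\zeta|$, and $T_{r_*}\to1$ pointwise. Dominated convergence gives, in $L^2$ as $N\to\infty$,
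$$V\hat a_0\to\frac1s,\qquad V\hat a_{(k,l)}\to\frac{T_{r_{m_k}}^{\,l}}s,\qquad Va_1(t)=Ve^{-(1+\zeta r_*)t}+e^{-t}+o(1).$$

The first term of $Va_1$ has squared $L^2$ norm tending to $(1-\eta)/(2\eta)$. Its $L^1$ norm tends to zero, so its cross-correlation with $e^{-t}$ vanishes uniformly. Therefore $\|Va_1\|_2^2\to1/(2\eta)$, and the normalized autocorrelation of $a_1$ has the limit (12).

Relative to vertex 1, the energy of the hub tends to $\eta$, and that of $(k,l)$ tends to $\eta\,\mathcal E(r_{m_k},l)$. All these limits lie in $(q,1]$, and they equal 1 at the chain ends. For large $N$, the envelope ACF of vertex 1 also has supremum below $q$ on $[b_2/\Lambda,\infty)$. So the required hierarchy and energy bounds hold in (10), with margins. Fix such an $N$.

**Step 3: an undirected connectome.** For small $\theta>0$, the matrix $Q=I-\theta L$ is stochastic. Replace each vertex $v$ by a class of $n_v\ge2$ regions, with $n_1=2$, and stimulate class 1. Join distinct regions with weight
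$$\frac{w_vQ_{vv'}}{n_vn_{v'}}\ \text{ between classes }v\ne v',\qquad \frac{w_vQ_{vv}}{n_v(n_v-1)}\ \text{ within class }v .$$
These weights are symmetric, and a region in class $v$ has degree $w_v/n_v$. The row normalization $P$ acts as $Q$ on vectors that are constant on classes. The responses therefore do not depend on the class sizes.

Taking $n_v=2w_v$ makes all degrees equal. For the last statement of the theorem, instead give the chain ends a common large size and all other classes size 2.

**Step 4: the full local circuit.** Choose $\gamma<\gamma_c$ with $\operatorname{Re}\lambda(\gamma,1)=-\beta\theta$. For small $\theta$ the network is stable. For each of the finitely many eigenvalues $\ell$ of $L$,
$$\lambda(\gamma,1-\theta\ell)=i\omega_\gamma-\beta\theta(1+\zeta\ell)+O(\theta^2),$$
and the corresponding residue tends to $Z$. Apart from these modes and their conjugates, the response is $O(e^{-ct})$ uniformly in $\theta$. In the slow time $T=\beta\theta t$ we obtain
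$$h_v=2\operatorname{Re}\big[Ze^{i\Omega T}a_v(T)\big]+o(1)\quad\text{in }L^2(dT),\qquad\Omega=\frac{\omega_\gamma}{\beta\theta}\to\infty .$$
Projection onto positive frequencies is bounded on $L^2$. Since $\Omega\to\infty$, it sends this expression to $Ze^{i\Omega T}a_v(T)+o(1)$. By (5), the energy ratios converge to those of (10), and the envelope ACFs converge uniformly in $T$. The margins in Step 2 complete the proof for small $\theta$. ∎
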